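\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pv}{\mathrm{p.v.}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\cl}[1]{\lceil #1\rceil}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Time-Inconsistent LQ Control Beyond the Riccati Blow-up:\\ A Finite Variation Threshold for Additive Noise}
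\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a time-inconsistent linear quadratic problem in arbitrary dimension, with general discounting, quadratic terms in the conditional mean and a state-dependent term. The noise is additive and has a Brownian and a Poisson part, the coefficients are Lipschitz, and the control weight is positive definite. The non-symmetric Riccati system for open-loop equilibria may blow up, at what we call conjugate times. We determine what then happens to the games in which each self holds its control for a short period. If the noise has infinite variation in a critical direction, their Nash equilibria diverge as the periods shrink. For an open and dense set of coefficients this is the only obstruction: with finite variation in the critical directions, limits exist on the whole horizon. If moreover the mean jumps in these directions are nonzero, the limits form an affine space with one dimension for each conjugate time. None of them is an equilibrium in the usual sense, and exactly one obeys the maximum principle in principal value. For noise of finite variation and non-degenerate families of problems, every sequence of time partitions oscillates among the limits according to the same Cauchy law.
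\end{abstract}

\textbf{Key words}: Time inconsistency, Linear quadratic control, Equilibrium control, Non-symmetric Riccati equation, Jump processes, Hilbert transform.

\section{Introduction}

Non-exponential discounting, variance penalties and reference points that move with the state all destroy Bellman's principle. Alia, Chighoub and Sohail \cite{ACS} combined these three effects in one linear quadratic (LQ) model for jump diffusions. This paper concerns their model with additive noise. The $n$-dimensional state solves
\begin{equation}\label{state}
\left\{
\begin{array}{l}
dX(s)=\{A(s)X(s)+B(s)u(s)+b(s)\}ds+dL(s),\qquad X(0)=x_0,\\[1mm]
dL(s)=\sigma(s)dW(s)+\displaystyle\int_Z c(s,z)\tilde N(ds,dz),
\end{array}\right.
\end{equation}
and the controller who is in the state $\xi$ at time $t$ has the cost
\begin{align}
J(t,\xi,u)=\E^t\Big[&\frac12\int_t^T\big(\langle Q(t,s)X(s),X(s)\rangle+\langle\bar Q(t,s)\E^tX(s),\E^tX(s)\rangle+\langle R(t,s)u(s),u(s)\rangle\big)ds\nonumber\\
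&+\frac12\langle G(t)X(T),X(T)\rangle+\frac12\langle\bar G(t)\E^tX(T),\E^tX(T)\rangle+\langle\mu_1(t)\xi+\mu_2(t),X(T)\rangle\Big].\label{cost}
\end{align}

Since Strotz \cite{St} and Pollak \cite{Po}, such a problem is treated as a game between the successive selves of the controller. In continuous time there are two ways to do so. One may let each self act during a short period and then shrink the periods, or one may impose an infinitesimal condition directly. The open-loop form of this condition is due to Hu, Jin and Zhou \cite{HJZ1,HJZ2}. It leads to a Riccati system without symmetry, see also Yong \cite{Yo}, whose solvability for $n>1$ is stated as an open problem in \cite[Section 4]{ACS}. The system can in fact blow up with nonnegative weights, as in Section 5 below; an unsolvable example on the infinite horizon appears in \cite{IH}. The infinitesimal condition then has, as a rule, no solution.

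The games with short periods can still have exact equilibria; discrete-time criteria are given by Ni, Zhang and Krstic \cite{NZK}. The passage to continuous time was left open in general in \cite{BKM}. For various notions of equilibrium, it has been carried out for mean-variance investment \cite{Cz}, for short horizons \cite{Ha}, as a method of construction \cite{NP}, and near a smooth Markov equilibrium \cite{De}. In these works the limit satisfies the infinitesimal condition. We know of no description of the limit when that condition cannot be met.

The purpose of this paper is to give one for \eqref{state}--\eqref{cost}, with Lipschitz coefficients and $R(t,t)>0$. The dimension and the horizon are arbitrary, and the other weights need no sign. The Riccati system breaks down at the zeros of a determinant, the \emph{conjugate times}. Each of them singles out components of $L$, the \emph{critical noises}. We prove the following.
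\begin{enumerate}
\item If a critical noise has infinite variation, the equilibria of the games diverge. If the zeros are simple and differ from the initial time, which is true for an open and dense set of coefficients, limits exist \emph{if and only if} all critical noises have finite variation. With $k$ conjugate times and nonzero mean jumps, the limits then form an affine space of dimension exactly $k$ (Theorem \ref{main}).
\item Let $L$ have finite variation, and let the problem depend on parameters that move the conjugate times independently. Along \emph{any} sequence of partitions with vanishing mesh, the coordinates in this affine space are asymptotically independent Cauchy variables. For almost every parameter the equilibria therefore accumulate at all its points (Theorem \ref{cauchy}).
\item Exactly one of the limits in item 1 satisfies the first order condition of \cite{ACS} with expectations taken in principal value. It is the centre of the Cauchy law (Theorem \ref{pvmp}).
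\end{enumerate}
In the Riccati system of \cite{ACS}, Brownian motion and jumps enter only through second moments. Beyond the blow-up they behave in opposite ways. In Section 5, a regulator driven by a compensated Poisson process has a continuum of limits, and the same regulator driven by a Brownian motion of equal variance has none.

Several ingredients are borrowed. Our linearization is a Volterra version of Radon's lemma \cite{AFIJ}. In deterministic LQ games it is known that open-loop equilibria can outlive the Riccati equation \cite{En}. Linear Brownian equations with a singular drift were studied by Jeulin and Yor \cite{JY}. The derivation of a Cauchy law from boundary values of Herglotz functions follows Aizenman and Warzel \cite{AW}, who relate it to an identity of Boole.

Section 2 defines the games. Section 3 characterizes their equilibria and introduces the conjugate times. Section 4 contains the three main theorems, and Section 5 gives examples. Two technical proofs are placed in the Appendix.

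\section{Problem setting}

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $N$ be an independent Poisson measure on $[0,T]\times Z$ with $\sigma$-finite intensity $dt\,\theta(dz)$, and $\tilde N$ its compensated version. The filtration $(\F_t)$ is the usual augmentation of the one they generate, and $\E^t=\E[\,\cdot\,|\F_t]$. Controls take values in $\R^m$.

\subsection{Notations}
\begin{itemize}
\item For a partition $\Pi=\{0=t_0<\dots<t_p=T\}$, we put $\Delta_i=t_{i+1}-t_i$ and $|\Pi|=\max_i\Delta_i$.
\item For $t\in[t_i,t_{i+1})$, we put $\fl t=t_i$, $\cl t=t_{i+1}$ and $\Delta(t)=\Delta_i$. Also $\fl T=T$.
\item $\hat Q=Q+\bar Q$, $\hat G=G+\bar G$ and $\Sigma(t)=B(t)R(t,t)^{-1}B(t)^\top$.
\item $\|x\|_{\rm Lip}$ is the sum of the supremum norm and the Lipschitz constant of $x$. The letter $C$ denotes constants that do not depend on the partition.
\end{itemize}

\subsection{Problem statement}

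We assume throughout:
\begin{enumerate}
\item[\textbf{(H1)}] The coefficients in \eqref{state}--\eqref{cost} are deterministic and Lipschitz in their time variables, $c$ being viewed as a map from $[0,T]$ to $L^2(\theta;\R^n)$. The matrices $Q,\bar Q,R,G,\bar G$ are symmetric, and $R(t,t)>0$ for all $t\in[0,T]$.
\end{enumerate}

The infinitesimal notion of \cite{HJZ1,HJZ2,ACS} is the following. We ask for the condition only at almost every time, which strengthens the non-existence statements below.

\begin{definition}
A progressively measurable control $u$ with $\E\int_0^T|u|^2ds<\infty$ and state $X$ is a \emph{classical equilibrium} if, for almost every $t$ and every $w\in L^2(\F_t;\R^m)$,
\[
\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\big\{J(t,X(t),u+w1_{[t,t+\varepsilon)})-J(t,X(t),u)\big\}\ge0\quad\text{a.s.}
\]
\end{definition}

In the underlying game, player $i$ chooses at time $t_i$ a value of the control and keeps it until $t_{i+1}$.

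\begin{definition}
A control $u=\sum_iu_i1_{[t_i,t_{i+1})}$ with $u_i\in L^2(\F_{t_i};\R^m)$ is a \emph{$\Pi$-equilibrium} if
\[
J(t_i,X(t_i),u+w1_{[t_i,t_{i+1})})\ge J(t_i,X(t_i),u)\quad\text{a.s., for all $i$ and all }w\in L^2(\F_{t_i};\R^m).
\]
The partition is \emph{determinate} if there is exactly one $\Pi$-equilibrium. We then denote it by $u^\Pi$, and its state by $X^\Pi$.

A progressively measurable control $u$ with $\int_0^T|u|^2ds<\infty$ a.s.\ and state $X$ is a \emph{limit equilibrium} if $(u^{\Pi},X^{\Pi})\to(u,X)$ in $dt\otimes\PP$-measure along some sequence of determinate partitions with $|\Pi|\to0$.
\end{definition}

Our problem is to decide when limit equilibria exist, and to find them.

\begin{remark}\label{reduce}
Let $\Phi$ be the transition matrix of $A$. Replacing $X(s)$ by $\Phi(T,s)X(s)$ gives a problem of the same form with $A=0$, which satisfies (H1) and has the same controls and costs. \emph{We take $A=0$ in Sections 3, 4 and 6.} The matrix $Y(s)$ defined below reads $\Phi(s,T)Y(s)$ in the original coordinates. Conjugate times, their simplicity and the critical noises are the same in both.
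\end{remark}

\section{Characterization of equilibrium strategies}

\subsection{The backward equation and the conjugate times}

For a path $x$ on $[t,T]$, put
\begin{equation}\label{K}
\K x(t)=-R(t,t)^{-1}B(t)^\top\Big\{\hat G(t)x(T)+\mu_1(t)x(t)+\int_t^T\hat Q(t,s)x(s)ds\Big\},
\end{equation}
and let $f(t)=-R(t,t)^{-1}B(t)^\top\mu_2(t)$. Given a fine partition, let $R_i=\int_{t_i}^{t_{i+1}}R(t_i,s)ds$ and $\beta_i(s)=\int_{t_i}^{s\wedge t_{i+1}}B(r)dr$. For $t\in[t_i,t_{i+1})$, put
\begin{equation}\label{KPi}
\K^\Pi x(t)=-R_i^{-1}\Big\{\beta_i(T)^\top\big(\hat G(t_i)x(T)+\mu_1(t_i)x(t_i)\big)+\int_{t_i}^T\beta_i(s)^\top\hat Q(t_i,s)x(s)ds\Big\}
\end{equation}
and $f^\Pi(t)=-R_i^{-1}\beta_i(T)^\top\mu_2(t_i)$. For $y\in\R^n$ we consider the backward equation
\begin{equation}\label{back}
x(t)=y-\int_t^T\big\{B(s)(\K x(s)+f(s))+b(s)\big\}ds.
\end{equation}
Its solution is affine in $y$. We write it as $\bar x+Yy$, and we set $\bar u=\K\bar x+f$ and $U=\K Y$. Thus $Y'=BU$ and
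\begin{equation}\label{Y}
Y(t)=I+\int_t^T\Sigma(s)\Big\{\hat G(s)+\mu_1(s)Y(s)+\int_s^T\hat Q(s,r)Y(r)dr\Big\}ds.
\end{equation}
The $\Pi$-version of \eqref{back}, with $\K^\Pi,f^\Pi$ in place of $\K,f$, defines $\bar x^\Pi,Y^\Pi,\bar u^\Pi,U^\Pi$ in the same way. These definitions are justified by the next lemma, which is proved in Appendix A.1.

\begin{lemma}\label{est}
Let $|\Pi|$ be small. Equation \eqref{back} has a unique continuous solution on each $[t,T]$, and its $\Pi$-version has one on each $[t_i,T]$, also unique. The functions $U$ and $\bar u$ are Lipschitz, and
\begin{gather}
\|Y^\Pi-Y\|_\infty+\|\bar x^\Pi-\bar x\|_\infty\le C\sum_i\Delta_i^2,\qquad\|U^\Pi-U\|_\infty+\|\bar u^\Pi-\bar u\|_\infty\le C|\Pi|,\label{e1}\\
|U^\Pi(t)-U^\Pi(s)|\le C\big(|t-s|+\Delta(t)+\Delta(s)\big).\label{e2}
\end{gather}
\end{lemma}

\begin{definition}
The set of \emph{conjugate times} is $\T=\{\tau\in[0,T]:\det Y(\tau)=0\}$. If $\tau\in\T$, $\ell\neq0$ and $\ell^\top Y(\tau)=0$, the real L\'evy process
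\[
L^{\tau,\ell}(s)=\ell^\top\sigma(\tau)W(s)+\int_0^s\!\!\int_Z\ell^\top c(\tau,z)\tilde N(dr,dz)
\]
is called a \emph{critical noise}.
\end{definition}

The set $\T$ is closed and does not contain $T$. A critical noise has paths of finite variation exactly when
\begin{equation}\label{FV}
\ell^\top\sigma(\tau)=0\qquad\text{and}\qquad\int_Z|\ell^\top c(\tau,z)|\,\theta(dz)<\infty.
\end{equation}
For the existence results we use a condition that does not involve the noise.
\begin{enumerate}
\item[\textbf{(H2)}] $0\notin\T$, and $(\det Y)'(\tau)\ne0$ for every $\tau\in\T$.
\end{enumerate}
Under (H2) there are finitely many conjugate times $\tau_1<\dots<\tau_k$. Jacobi's formula shows that $\adj Y(\tau_j)\neq0$, so this matrix has rank one. We write $\adj Y(\tau_j)/(\det Y)'(\tau_j)=v_j\ell_j^\top$. Then $v_j$ and $\ell_j$ span the right and left kernels of $Y(\tau_j)$, and
\begin{equation}\label{norm}
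\ell_j^\top B(\tau_j)U(\tau_j)v_j=1.
\end{equation}
Since $Y'$ is Lipschitz, Cramer's rule gives
\begin{equation}\label{pole}
Y(r)^{-1}=\sum_{j=1}^k\frac{v_j\ell_j^\top}{r-\tau_j}+S(r),\qquad S\text{ bounded on }[0,T]\setminus\T.
\end{equation}

A family of problems indexed by $\lambda$ in an open set $\mathcal O\subset\R^k$, $k\ge1$, is called \emph{regular} if:
\begin{itemize}
\item $B,Q,\bar Q,G,\bar G,\mu_1$ are affine in $\lambda$, and the other data are fixed;
\item each problem satisfies (H1)--(H2) and has $k$ conjugate times;
\item $\lambda\mapsto(\tau_1,\dots,\tau_k)$ is a local $C^1$ diffeomorphism.
\end{itemize}
The next result, proved in Appendix A.2, shows that these requirements are mild.

\begin{proposition}\label{generic}
Fix $n,m,T$. Among the coefficients satisfying (H1), those satisfying (H2) form an open and dense set for the uniform norm. Every problem satisfying (H1)--(H2) with $\T\ne\emptyset$ belongs to a regular family.
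\end{proposition}

\subsection{A maximum principle for the games}

Equilibria are best described by the forecasts of the terminal state.

\begin{proposition}\label{discrete}
Let $|\Pi|$ be small. The formula $V_i=\E^{t_i}X(T)$ is a bijection from the $\Pi$-equilibria onto the square integrable $(\F_{t_i})$-martingales satisfying
\begin{equation}\label{mart}
Y^\Pi(0)V_0=x_0-\bar x^\Pi(0),\qquad Y^\Pi(t_{i+1})(V_{i+1}-V_i)=L(t_{i+1})-L(t_i).
\end{equation}
The partition is determinate if and only if all $Y^\Pi(t_i)$ are invertible. In that case
\begin{gather}
u^\Pi=\bar u^\Pi+U^\Pi V^\Pi,\qquad X^\Pi(t)=\bar x^\Pi(t)+Y^\Pi(t)V^\Pi(t)+L(t)-L(\fl t),\label{uX}\\
V^\Pi(t)=Y^\Pi(0)^{-1}(x_0-\bar x^\Pi(0))+\int_0^{\fl t}Y^\Pi(\cl r)^{-1}dL(r).\label{VPi}
\end{gather}
\end{proposition}

\begin{proof}
A deviation $w$ of player $i$ adds to $X(s)$ the $\F_{t_i}$-measurable vector $\beta_i(s)w$. Expanding \eqref{cost}, we find that the cost changes by
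\begin{equation}\label{expand}
\big\langle R_i\big(u_i-\K^\Pi(\E^{t_i}X)(t_i)-f^\Pi(t_i)\big),w\big\rangle+\tfrac12\big\langle(R_i+O(\Delta_i^2))w,w\big\rangle.
\end{equation}
The last matrix is deterministic, and it is positive definite for small $|\Pi|$. So $u$ is a $\Pi$-equilibrium if and only if
\begin{equation}\label{foc}
u_i=\K^\Pi(\E^{t_i}X)(t_i)+f^\Pi(t_i)\quad\text{for all }i.
\end{equation}

Assume \eqref{foc}. By the tower property, $s\mapsto\E^{t_i}X(s)$ solves the $\Pi$-version of \eqref{back} on $[t_i,T]$ with $y=V_i$. Hence
\begin{equation}\label{forecast}
\E^{t_i}X(s)=\bar x^\Pi(s)+Y^\Pi(s)V_i\quad(s\ge t_i),\qquad u_i=\bar u^\Pi(t_i)+U^\Pi(t_i)V_i.
\end{equation}
Since $X(t_{i+1})-\E^{t_i}X(t_{i+1})=L(t_{i+1})-L(t_i)$, this gives \eqref{mart}. Conversely, let a martingale satisfy \eqref{mart}, and define $u_i$ by \eqref{forecast}. By induction on $i$, the state equals $\bar x^\Pi(s)+Y^\Pi(s)V_i+L(s)-L(t_i)$ on $[t_i,t_{i+1}]$. Taking conditional expectations gives the first identity in \eqref{forecast}, and then \eqref{foc}.

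If all $Y^\Pi(t_i)$ are invertible, the only solution of \eqref{mart} is \eqref{VPi}. If $Y^\Pi(t_i)v=0$ with $v\ne0$, any solution yields another one: add $v(W^1(t_i)-W^1(t_{i-1}))$ to $V_i,\dots,V_p$, or add $v$ if $i=0$.
\end{proof}

\begin{remark}
If $0\notin\T$ and no critical noise vanishes, every sufficiently fine game that has an equilibrium is determinate. Otherwise, along a sequence of partitions, there would be nodes $t_i>0$ and unit vectors $\ell$ with $\ell^\top Y^\Pi(t_i)=0$. By \eqref{mart}, $\ell^\top(L(t_i)-L(t_{i-1}))=0$. Dividing the variance by $\Delta_{i-1}$ and passing to a subsequence, we would obtain a vanishing critical noise.
\end{remark}

We now relate $\T$ to the classical theory. For our model, the nonlinear part of the system (4.11) of \cite{ACS} is
\begin{equation}\label{ric}
\left\{
\begin{array}{l}
\partial_sM-MB(s)\Psi(s)+Q=0,\qquad\partial_s\bar M-\bar MB(s)\Psi(s)+\bar Q=0,\qquad0\le t\le s\le T,\\[1mm]
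M(t,T)=G(t),\qquad\bar M(t,T)=\bar G(t),\\[1mm]
\Psi(s)=R(s,s)^{-1}B(s)^\top\big(M(s,s)+\bar M(s,s)+\mu_1(s)\big).
\end{array}\right.
\end{equation}

\begin{proposition}\label{classical}
The system \eqref{ric} has a continuous solution if and only if $\T=\emptyset$. In that case there is a unique classical equilibrium, and $u^\Pi$ converges to it in $L^2$ as $|\Pi|\to0$. If some critical noise is nonzero, there is no classical equilibrium.
\end{proposition}

\begin{proof}
If $\T=\emptyset$, then $M(t,s)=\big(G(t)+\int_s^TQ(t,r)Y(r)dr\big)Y(s)^{-1}$ and the analogous $\bar M$ solve \eqref{ric}, with $\Psi=-UY^{-1}$. Conversely, given a solution, let $\tilde Y'=-B\Psi\tilde Y$ with $\tilde Y(T)=I$. Then $\partial_s((M+\bar M)\tilde Y)=-\hat Q\tilde Y$, so the invertible matrix function $\tilde Y$ solves \eqref{Y}.

Let $u$ be a classical equilibrium and $t$ a Lebesgue point of $s\mapsto u(s)\in L^2(\Omega)$. As in \eqref{expand}, the difference quotient of the cost converges in $L^1$ to
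\[
\big\langle R(t,t)\big(u(t)-\K(\E^tX)(t)-f(t)\big),w\big\rangle+\tfrac12\langle R(t,t)w,w\rangle.
\]
This yields the first order condition of \cite{ACS,HJZ2}:
\begin{equation}\label{cfoc}
\E^t\big[u(t)-\K X(t)-f(t)\big]=0\quad\text{for a.e. }t.
\end{equation}
As for \eqref{forecast}, we deduce $X=\bar x+YV$ and $u=\bar u+UV$, where $V(t)=\E^tX(T)$. Comparison with \eqref{state} gives $YdV=dL$.

If $\T=\emptyset$, this equation and $X(0)=x_0$ determine $V$. The resulting control satisfies \eqref{cfoc}, and $\E^tu(s)$ is continuous in $s\ge t$, so it is a classical equilibrium. The convergence follows from \eqref{e1}, \eqref{uX} and \eqref{VPi}.

If $\ell^\top Y(\tau)=0$, then $\ell^\top(L(s)-L(\tau))=\int_\tau^s\ell^\top YdV$ has variance $O((s-\tau)^2)$. Dividing by $s-\tau$ and letting $s\downarrow\tau$, we get $L^{\tau,\ell}=0$.
\end{proof}

\section{Equilibrium controls beyond the conjugate times}

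We shall use two classical facts.
\begin{enumerate}
\item[(F1)] (Loomis \cite{Lo}.) If $\zeta$ is a finite signed measure on $\R$, then $\pv\int\zeta(dr)/(r-y)$ exists for almost every $y$. Its modulus exceeds $\alpha>0$ on a set of Lebesgue measure at most $C|\zeta|(\R)/\alpha$.
\item[(F2)] (Le Cam and Esseen, see \cite[Chapter III]{Pe}.) An infinitely divisible law on $\R$ with Gaussian variance $s^2$ and L\'evy measure $\zeta$ gives mass at most $C\big(s^2+\int(1\wedge y^2)\zeta(dy)\big)^{-1/2}$ to each interval of length one.
\end{enumerate}
Both constants are absolute.

\subsection{The finite variation threshold}

We first construct the candidates. Assume (H2), and assume that the processes $L_j=L^{\tau_j,\ell_j}$ have finite variation. Then $L_j(s)$ is the sum of its jumps minus $a_js$, where
\[
a_j=\int_Z\ell_j^\top c(\tau_j,z)\theta(dz)
\]
is the mean jump per unit time.

\begin{lemma}\label{hilbert}
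Almost surely, $(L_j(r)-L_j(\tau_j))/(r-\tau_j)\to-a_j$ as $r\to\tau_j$, the integrals
\[
H_j(t)=\pv\int_0^t\frac{dL_j(r)}{r-\tau_j},\qquad t\ne\tau_j,
\]
exist, and $H_j(t)=O\big(1+\big|\log|t-\tau_j|\big|\big)$.
\end{lemma}

\begin{proof}
Fix a path and replace $\tau_j$ by a variable point $y\in(0,T)$. The first two assertions hold for almost every $y$, by Lebesgue's differentiation theorem and (F1). By Fubini's theorem they hold almost surely for some $y$. They depend only on the increments near $y$, so by stationarity they hold almost surely at $\tau_j$. If $\tau_j\notin[s,t]$, integration by parts gives
\begin{equation}\label{parts}
H_j(t)-H_j(s)=\Big[\frac{L_j(r)-L_j(\tau_j)}{r-\tau_j}\Big]_s^t+\int_s^t\frac{L_j(r)-L_j(\tau_j)}{(r-\tau_j)^2}dr,
\end{equation}
which implies the logarithmic bound.
\end{proof}

By \eqref{pole} and (H1), the integrands of $Y(r)^{-1}dL(r)-\sum_jv_j\,dL_j(r)/(r-\tau_j)$ against $W$ and $\tilde N$ are bounded, the latter in $L^2(\theta)$. This expression is therefore the differential of a square integrable martingale $\mathcal M$ with $\mathcal M(0)=0$. For $\kappa\in\R^k$ and $t\notin\T$, define
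\begin{gather}
V^\kappa(t)=Y(0)^{-1}(x_0-\bar x(0))+\mathcal M(t)+\sum_{j=1}^k\big(H_j(t)+\kappa_j1_{\{t>\tau_j\}}\big)v_j,\label{Vk}\\
u^\kappa=\bar u+UV^\kappa,\qquad X^\kappa=\bar x+YV^\kappa.\label{uk}
\end{gather}
These processes are progressively measurable, and $\int_0^T|u^\kappa|^2dt<\infty$ a.s.\ by Lemma \ref{hilbert}. Between conjugate times $dV^\kappa=Y^{-1}dL$, so $X^\kappa$ solves \eqref{state} there. Since $Y(t)v_j=O(|t-\tau_j|)$, the one-sided limits of $X^\kappa$ at $\tau_j$ exist and agree almost surely. Thus $X^\kappa$ is the state of $u^\kappa$ on all of $[0,T]$. Different values of $\kappa$ give different states, hence different controls.

The following theorem is our first main result.

\begin{theorem}\label{main}
Let (H1) hold.
\begin{enumerate}
\item[(i)] Suppose that a critical noise $L^{\tau,\ell}$ has infinite variation. Then for every $t\in(\tau,T]\setminus\T$, we have $|X^\Pi(t)|\to\infty$ in probability as $|\Pi|\to0$ through determinate partitions. There is no limit equilibrium.
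\item[(ii)] Suppose that (H2) holds and that all critical noises have finite variation. Then every limit equilibrium equals $u^\kappa$ for a deterministic $\kappa\in\R^k$. Conversely, $u^\kappa$ is a limit equilibrium for every $\kappa$ in
\[
\mathcal A=\{\kappa\in\R^k:\kappa_j=0\text{ whenever }a_j=0\}.
\]
In particular limit equilibria exist, and if all $a_j\neq0$ they form an affine space of dimension $k$.
\end{enumerate}
\end{theorem}

All the controls $u^\kappa$ obey the same feedback law $u=\bar u+UY^{-1}(X-\bar x)$ outside $\T$. Its gain continues that of \eqref{ric} through the poles. The constants $\kappa_j$ specify how the state passes through them.

\begin{proof}
\emph{Step 1: divergence.} Write $Y_r=Y^\Pi(\cl r)$. By \eqref{e1}, $|\ell^\top Y_r|\le C(|r-\tau|+|\Pi|)$. Hence
\[
|Y_r^{-1}x|\ge\frac{|\ell^\top x|}{C(|r-\tau|+|\Pi|)},\qquad x\in\R^n.
\]
Put $\mathcal E^\Pi=\int_0^{\fl t}\big\{|Y_r^{-1}\sigma(r)|^2+\int_Z1\wedge|Y_r^{-1}c(r,z)|^2\,\theta(dz)\big\}dr$. Fatou's lemma gives
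\[
\liminf_{|\Pi|\to0}\mathcal E^\Pi\ge\frac1C\int_\tau^t\Big\{\frac{|\ell^\top\sigma(r)|^2}{(r-\tau)^2}+\int_Z1\wedge\frac{|\ell^\top c(r,z)|^2}{(r-\tau)^2}\,\theta(dz)\Big\}dr.
\]
Suppose the right side is finite. By (H1) and the inequality $1\wedge(x+y)^2\le2(1\wedge x^2)+2y^2$, it stays finite when $\sigma(r)$ and $c(r,\cdot)$ are replaced by $\sigma(\tau)$ and $c(\tau,\cdot)$. Then $\ell^\top\sigma(\tau)=0$. Moreover
\[
\int_0^{h}1\wedge\frac{y^2}{r^2}\,dr\ge|y|\wedge h,
\]
so $|\ell^\top c(\tau,\cdot)|\wedge(t-\tau)$ is $\theta$-integrable. As $c(\tau,\cdot)\in L^2(\theta)$, we obtain \eqref{FV}, contrary to the assumption. Therefore $\mathcal E^\Pi\to\infty$.

By \eqref{VPi}, the coordinates of $V^\Pi(t)$ are infinitely divisible. For at least one of them, the quantity in parentheses in (F2) is at least $\mathcal E^\Pi/n$. So $|V^\Pi(t)|\to\infty$ in probability. Since $Y(t)$ is invertible, \eqref{uX} gives the same for $X^\Pi(t)$. This applies to all $t$ near $T$, which proves (i).

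\emph{Step 2: the form of the limits.} Now make the assumptions of (ii), and let $u$ be a limit equilibrium with state $X$. Put $V=Y^{-1}(X-\bar x)$ outside $\T$. By \eqref{e1} and \eqref{uX}, along a subsequence, $V^\Pi(t)\to V(t)$ in probability for almost every $t$ and for $t=0$. Also $u=\bar u+UV$.

If $[s,t]\cap\T=\emptyset$, then $V^\Pi(t)-V^\Pi(s)\to\int_s^tY^{-1}dL$ in $L^2$. Hence $V-V^0$ is constant in time on each component of $[0,T]\setminus\T$, and is zero on the first one. Let $\zeta_j$ be its jump at $\tau_j$. For suitable $s<\tau_j<t$, arbitrarily close to $\tau_j$,
\[
\zeta_j=\lim\big(V^\Pi(t)-V^\Pi(s)\big)-\big(V^0(t)-V^0(s)\big).
\]
So for every $\delta>0$, the vector $\zeta_j$ is measurable with respect to the increments of $(W,N)$ on $(\tau_j-\delta,\tau_j+\delta)$. By Kolmogorov's zero--one law it is deterministic. Finally $Y(V-V^0)=X-X^0=\int_0^\cdot B(u-u^0)ds$ is continuous, so $Y(\tau_j)\zeta_j=0$. Thus $\zeta_j=\kappa_jv_j$ for some $\kappa_j\in\R$, and $u=u^\kappa$.

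\emph{Step 3: construction of the partitions.} By Proposition \ref{classical} we may assume $k\ge1$. Fix $q_1,\dots,q_k>0$. For small $\delta$, let $\Pi$ have the $k$ long cells $[\tau_j-q_j\delta,\tau_j+\delta)$, and let all other cells have length at most $\delta^2$. By \eqref{e1}, $\|Y^\Pi-Y\|_\infty\le C\delta^2$. At every node, $|Y(t_i)^{-1}|\le C/\dist(t_i,\T)\le C/\delta$. Hence $\Pi$ is determinate for small $\delta$. The resolvent identity and \eqref{pole} give
\[
Y^\Pi(\tau_j+\delta)^{-1}=\frac{v_j\ell_j^\top}\delta+O(1),\qquad|Y^\Pi(\cl r)^{-1}-Y(r)^{-1}|\le\frac{C\delta^2}{\dist(r,\T)^2}\quad\text{outside the long cells.}
\]
The square of the last bound has integral $O(\delta)$ outside the long cells. So the short cells contribute $O(\delta^{1/2})$ to $V^\Pi(t)-V^0(t)$ in $L^2$.

The $j$th long cell contributes to $V^\Pi$, up to $O(\delta^{1/2})$ in $L^2$,
\[
\frac{L_j(\tau_j+\delta)-L_j(\tau_j-q_j\delta)}{\delta}\,v_j\longrightarrow-a_j(1+q_j)v_j,
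\]
by Lemma \ref{hilbert}. It contributes $\big(H_j(\tau_j+\delta)-H_j(\tau_j-q_j\delta)\big)v_j+o(1)$ to $V^0$. Here $H_j(\tau_j+q_j\delta)-H_j(\tau_j-q_j\delta)\to0$, because the principal value exists, and $H_j(\tau_j+\delta)-H_j(\tau_j+q_j\delta)\to a_j\log q_j$ by \eqref{parts}. Thus for every $t\notin\T$ we have $V^\Pi(t)\to V^\kappa(t)$ in probability, with
\[
\kappa_j=-a_j(1+q_j+\log q_j).
\]
By \eqref{e1} and \eqref{uX}, $(u^\Pi,X^\Pi)\to(u^\kappa,X^\kappa)$ in measure. Since $q\mapsto1+q+\log q$ maps $(0,\infty)$ onto $\R$, every $\kappa\in\mathcal A$ is obtained.
\end{proof}

Together with Propositions \ref{generic} and \ref{classical}, this gives the following contrast.

\begin{corollary}
Let (H1) hold, with arbitrary $n,m,T$.
\begin{enumerate}
\item[(a)] If $\sigma(t)\sigma(t)^\top>0$ for all $t$, a limit equilibrium exists if and only if \eqref{ric} is solvable.
\item[(b)] If $\sigma=0$ and $c(t,\cdot)\in L^1(\theta)$ for all $t$, a limit equilibrium exists for every $x_0$ and for an open and dense set of the remaining coefficients, whether or not \eqref{ric} is solvable.
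\end{enumerate}
\end{corollary}

\subsection{A universal Cauchy law}

The partitions of Step 3 were adapted to the problem. One may hope that a fixed scheme, such as uniform or dyadic partitions, selects one limit. Our second main result shows that, for almost every member of a regular family, it does not, unless all $a_j$ vanish.

\begin{theorem}\label{cauchy}
Consider a regular family indexed by $\mathcal O\subset\R^k$. Assume that $\sigma=0$ and that $c$ is also Lipschitz from $[0,T]$ to $L^1(\theta;\R^n)$. Let $(\Pi_\nu)$ be any sequence of partitions, independent of $\lambda$, with $|\Pi_\nu|\to0$. Then there are measurable maps $\xi^\nu:\mathcal O\to\R^k$ such that, for every absolutely continuous probability $\QQ$ on $\mathcal O$:
\begin{enumerate}
\item[(i)] under $\QQ$, $\xi^\nu$ converges in law to a vector of $k$ independent standard Cauchy variables;
\item[(ii)] $\QQ(\Pi_\nu\text{ is determinate})\to1$, and with $\kappa^\nu_j=-\pi a_j\xi^\nu_j$,
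\[
(u^{\Pi_\nu},X^{\Pi_\nu})-(u^{\kappa^\nu},X^{\kappa^\nu})\longrightarrow0\quad\text{in $\QQ\otimes dt\otimes\PP$-measure.}
\]
\end{enumerate}
Moreover, for almost every $\lambda$, every $u^\kappa$ with $\kappa\in\mathcal A$ is the limit in measure of a subsequence of $(u^{\Pi_\nu})$.
\end{theorem}

\begin{proof}
We write $Y^\nu$ for $Y^{\Pi_\nu}$ and $\tau=(\tau_1,\dots,\tau_k)$. The definition of $\xi^\nu$ in Step 2 does not involve $\QQ$. Splitting $\QQ$ into countably many parts, we may therefore assume in Steps 1--4 that it is carried by a small closed ball on which $\tau$ is bi-Lipschitz.

\emph{Step 1: the discrete conjugate times.} Let $D=\det Y$ and $D^\nu=\det Y^\nu$, as functions of $(t,\lambda)$. The proof of Lemma \ref{est} applies uniformly to complex $\lambda$ in bounded sets, and its Picard iterates are polynomials in $\lambda$. By Cauchy's formula and \eqref{e1}, $D$ is $C^1$ and $\epsilon_\nu:=\|D^\nu-D\|_{\rm Lip}\to0$, jointly in $(t,\lambda)$. So for large $\nu$ the function $D^\nu(\cdot,\lambda)$ has exactly $k$ zeros $\tau_1^\nu<\dots<\tau_k^\nu$, and $\tau^\nu\to\tau$ uniformly.

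Subtracting the equations $D^\nu(\tau_j^\nu(\lambda),\lambda)=0$ at nearby parameters shows that $\tau^\nu_j$ is Lipschitz, with
\[
\nabla\tau_j^\nu=-\frac{\nabla_\lambda D}{\partial_tD}(\tau_j^\nu,\lambda)+O(\epsilon_\nu)\quad\text{a.e.}
\]
Thus $\|\tau^\nu\circ\tau^{-1}-\mathrm{id}\|_{\rm Lip}\to0$. Extend these differences to $\R^k$ with Lipschitz norms tending to zero. The maps $\tau^\nu\circ\tau^{-1}$ become bi-Lipschitz bijections that tend uniformly to the identity, with Jacobians tending uniformly to one. The change of variables formula, first for continuous densities and then by $L^1$ approximation, shows that
\begin{equation}\label{TV}
\text{the law of $\tau^\nu$ converges in total variation to the law of $\tau$, which has a density.}
\end{equation}
The law of $\tau^\nu$ also has a density. So $\QQ$-almost surely no $\tau_j^\nu$ is a node, and $\Pi_\nu$ is determinate.

\emph{Step 2: the Cauchy law.} With $\cl r$ taken relative to $\Pi_\nu$, put
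\[
F_\nu(w)=\int_0^T\frac{dr}{\cl r-w},\qquad g_\nu(y)=\frac1\pi\Big(F_\nu(y)-\log\frac{T-y}{y}\Big),\qquad\xi_j^\nu=g_\nu(\tau_j^\nu),
\]
and set $\xi^\nu=0$ where this is undefined. The rational function $F_\nu$ is real on $\R$ and maps the upper half-plane into itself. There it converges to $F(w)=\int_0^Tdr/(r-w)$, whose boundary value at $y\in(0,T)$ is $\log\frac{T-y}y+i\pi$.

For $\alpha\ge0$, the functions $e^{i\alpha F_\nu/\pi}$ and $e^{i\alpha F/\pi}$ are analytic and bounded by one in the half-plane. They are therefore the Poisson integrals of their boundary values. Since Poisson kernels span a dense subspace of $L^1(\R)$, these boundary values converge weakly$^*$ in $L^\infty(\R)$. Taking complex conjugates for $\alpha<0$, we get
\[
e^{i\alpha g_\nu}\longrightarrow e^{-|\alpha|}\quad\text{weakly$^*$ in }L^\infty(0,T),\qquad\alpha\in\R.
\]
Tensor products of these functions then converge weakly$^*$ in $L^\infty((0,T)^k)$. By \eqref{TV}, the characteristic function of $\xi^\nu$ tends to $\exp(-\sum_j|\alpha_j|)$. This proves (i).

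\emph{Step 3: the discrete poles.} For $\eta\in(0,1)$, let $\mathcal G_\nu$ be the set of parameters for which
\[
|t_i-\tau_j^\nu|\ge\eta(\Delta_{i-1}+\Delta_i)\quad\text{for all }i,j,
\]
where $\Delta_{-1}=\Delta_p=0$. The excluded values of $\tau_j^\nu$ have Lebesgue measure at most $4\eta T$. By \eqref{TV}, $\limsup_\nu\QQ(\mathcal G_\nu^c)\to0$ as $\eta\to0$. It suffices to work on $\mathcal G_\nu$ with $\eta$ fixed, and constants may now depend on $\eta$.

On $\mathcal G_\nu$, each cell meeting the open interval between $t_i$ and $\tau_j^\nu$ has length at most $|t_i-\tau_j^\nu|/\eta$. By \eqref{e2}, the oscillation of $\partial_tD^\nu$ on this interval is $O(|t_i-\tau_j^\nu|)$. Also $|D^\nu(t_i)|\ge C^{-1}\min_j|t_i-\tau_j^\nu|$. Cramer's rule now gives
\begin{equation}\label{dpole}
Y^\nu(\cl r)^{-1}=\sum_{j=1}^k\frac{\Gamma_j^\nu}{\cl r-\tau_j^\nu}+S^\nu(r),\qquad|S^\nu(r)|\le C,
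\end{equation}
where $\Gamma_j^\nu=\adj Y^\nu(\tau_j^\nu)/\partial_tD^\nu(\tau_j^\nu)\to v_j\ell_j^\top$. Comparing with \eqref{pole}, we see that $S^\nu(r)\to S(r)$ for $r\notin\T$.

\emph{Step 4: passage to the limit.} Fix $t$. Almost surely, $dL=\zeta(dr)-\bar c(r)dr$, where $\bar c(r)=\int_Zc(r,z)\theta(dz)$ is Lipschitz and $\zeta$ is a finite, purely atomic vector measure with no atom at $t$ or at any node. Fix such a path. For $\QQ$-almost every $\lambda$, no $\tau_j$ equals $t$ or is an atom. We claim that on $\mathcal G_\nu$, with $o(1)$ in $\QQ$-measure,
\begin{equation}\label{key}
\int_0^{\fl t}\frac{dL(r)}{\cl r-\tau_j^\nu}=\pv\int_0^t\frac{dL(r)}{r-\tau_j}-\pi\xi_j^\nu\,\bar c(\tau_j)1_{\{t>\tau_j\}}+o(1).
\end{equation}

For finitely many atoms of $\zeta$, the contributions on the left converge to those on the right. Choose these atoms so that the others have total variation at most $\varepsilon$. Apply (F1) to the remaining atoms in $[0,t]$, and to the image under $r\mapsto\cl r$ of those in $[0,\fl t]$. Their contributions exceed $\sqrt\varepsilon$ only if $\tau_j$, respectively $\tau_j^\nu$, lies in a set of Lebesgue measure at most $C\sqrt\varepsilon$. By \eqref{TV} they are negligible as $\varepsilon\to0$.

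For the drift, write $\bar c(r)=\bar c(\tau_j^\nu)+(\bar c(r)-\bar c(\tau_j^\nu))$. On $\mathcal G_\nu$ we have $|r-\tau_j^\nu|\le(1+1/\eta)|\cl r-\tau_j^\nu|$, so dominated convergence applies to the second term. For the first, the definition of $\xi_j^\nu$ and the uniform convergence of the integrand away from $\tau_j$ give
\[
\int_0^{\fl t}\frac{dr}{\cl r-\tau_j^\nu}=\log\frac{|t-\tau_j|}{\tau_j}+\pi\xi_j^\nu1_{\{t>\tau_j\}}+o(1).
\]
Since $(\xi^\nu)$ is tight, \eqref{key} follows.

Dominated convergence also gives $\int_0^{\fl t}S^\nu dL=\int_0^tS\,dL+o(1)$ on $\mathcal G_\nu$. Furthermore, $\QQ\otimes\PP$-almost surely,
\[
V^0(t)-V^0(0)=\int_0^tS\,dL+\sum_{j=1}^kv_j\ell_j^\top\,\pv\int_0^t\frac{dL(r)}{r-\tau_j},
\]
because both sides are the limit in probability of $\int_0^t1_{\{\dist(r,\T)>\delta\}}Y(r)^{-1}dL(r)$ as $\delta\to0$. Insert \eqref{dpole} and \eqref{key} in \eqref{VPi}, and use $\ell_j^\top\bar c(\tau_j)=a_j$. We obtain $V^{\Pi_\nu}(t)-V^{\kappa^\nu}(t)\to0$ in $\QQ\otimes\PP$-measure. Tightness, \eqref{e1} and \eqref{uX} now give (ii).

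\emph{Step 5: accumulation points.} Take $\QQ$ equivalent to Lebesgue measure on $\mathcal O$. Pass to a subsequence such that, for almost every $\lambda$, the partitions are eventually determinate and the difference in (ii) tends to zero in $dt\otimes\PP$-measure. Given an open ball $O\subset\R^k$ and an index $\nu_0$, let $E$ be the set of $\lambda$ for which $\xi^\nu(\lambda)\notin O$ for all $\nu\ge\nu_0$. If $\QQ(E)>0$, then (i) fails for $\QQ(\,\cdot\,|E)$. So $E$ is null. Using countably many balls, we conclude that for almost every $\lambda$ the sequence $\xi^\nu(\lambda)$ accumulates at every point of $\R^k$.
\end{proof}

\subsection{The maximum principle in principal value}

The centre $\kappa=0$ of the Cauchy law has a description that does not mention partitions. Let $\chi_K$ truncate each coordinate of a vector to $[-K,K]$. Put $\E^t_{\pv}[\zeta]=\lim_{K\to\infty}\E^t[\chi_K(\zeta)]$ when this limit exists. For integrable $\zeta$ it equals $\E^t\zeta$.

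\begin{theorem}\label{pvmp}
Under the assumptions of Theorem \ref{main}(ii), the first order condition
\[
\E^t_{\pv}\big[u^\kappa(t)-\K X^\kappa(t)-f(t)\big]=0\quad\text{for a.e. }t
\]
holds if and only if $\kappa=0$. If some critical noise is nonzero, then $\E|X^\kappa(T)|=\infty$ for every $\kappa$.
\end{theorem}

\begin{proof}
Fix $t\notin\T$. Choose $\varepsilon>0$ such that the intervals $[\tau_j-\varepsilon,\tau_j+\varepsilon]$ are disjoint, lie in $(0,T)$ and avoid $t$. The variables $\Xi_j=H_j(\tau_j+\varepsilon)-H_j(\tau_j-\varepsilon)$ are independent. They are symmetric, since reflection of time about $\tau_j$ preserves the law of the measure $dL_j$ and changes the sign of the kernel. For $s\ge t$, write
\begin{equation}\label{split}
V^\kappa(s)-V^\kappa(t)=\sum_{t<\tau_j<s}(\kappa_j+\Xi_j)v_j+\tilde V(s).
\end{equation}
The remainder consists of an increment of $\mathcal M$ and of integrals of $v_j\,dL_j/(r-\tau_j)$ over intervals not containing $\tau_j$. It is centred, and $\E|\tilde V(s)|\le C(1+|\log\dist(s,\T)|)$ by \eqref{FV}. All terms in \eqref{split} are independent of $\F_t$.

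Let $\phi_j=Yv_j1_{(\tau_j,T]}$, which is a Lipschitz path. By \eqref{uk},
\[
u^\kappa(t)-\K X^\kappa(t)-f(t)=-\K\big(Y(V^\kappa-V^\kappa(t))\big)(t)=-\sum_{\tau_j>t}(\kappa_j+\Xi_j)\K\phi_j(t)-\K(Y\tilde V)(t),
\]
and the last term is integrable and centred. If $\zeta$ is symmetric and $\zeta'$ is integrable, dominated convergence gives $\E\chi_K(\zeta+\zeta')=\E[\chi_K(\zeta+\zeta')-\chi_K(\zeta)]\to\E\zeta'$. So the principal value in the statement exists and equals $-\sum_{\tau_j>t}\kappa_j\K\phi_j(t)$. It vanishes if $\kappa=0$. Otherwise, let $j$ be the largest index with $\kappa_j\ne0$. As $t\uparrow\tau_j$ it tends to $-\kappa_jU(\tau_j)v_j$, which is nonzero by \eqref{norm}.

Finally, take $t=0$ in \eqref{split}. Then $X^\kappa(T)=V^\kappa(T)$ is $\sum_j\Xi_jv_j$ plus an integrable vector. With $c_j=\ell_j^\top c(\tau_j,\cdot)$, as $\alpha\to0$,
\[
\log\E e^{i\alpha\Xi_j}=-2\int_Z\int_0^\varepsilon\Big(1-\cos\frac{\alpha c_j(z)}r\Big)dr\,\theta(dz)=-\pi|\alpha|\,\|c_j\|_{L^1(\theta)}+o(\alpha).
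\]
If $c_j\ne0$ this is not differentiable at zero, so $\Xi_j$ is not integrable. By independence, neither is $\sum_j\Xi_jv_j$.
\end{proof}

\section{Some applications}

In this section $L_0$ is a nonzero, centred, square integrable real L\'evy process.

\subsection{A regulator with hyperbolic discounting}

Section 5.2 of \cite{ACS} treats a scalar regulator whose target is the current state. We use the same criterion for the position $x$ of an oscillator with gain $\lambda$:
\begin{gather*}
dx(s)=y(s)ds,\qquad dy(s)=\{-x(s)+\lambda u(s)\}ds+dL_0(s),\\
J=\frac12\E^t\Big[\int_t^T|u(s)|^2ds+\frac{|x(T)-x(t)|^2}{1+T-t}\Big].
\end{gather*}
Up to a term that player $t$ cannot influence, this is \eqref{cost} with $R=1$ and $G(t)=-\mu_1(t)=(1+T-t)^{-1}e_1e_1^\top$.

\begin{theorem}
Let $T>\pi$. For all sufficiently large $\lambda$ outside a countable set, and for every initial state, this problem has no classical equilibrium. It has a limit equilibrium if and only if $L_0$ has finite variation. If $L_0$ is a compensated Poisson process, the limit equilibria form an affine space of positive dimension.
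\end{theorem}

\begin{proof}
Put $\rho=T-t$ and $q(\rho)=\lambda^2\sin\rho/(1+\rho)$. In the original coordinates, $Y'=AY+BU$ with $\lambda U=-q\,e_1^\top(I-Y)$. Write the first row of $Y$ as $(\varphi(\rho),-\psi(\rho))$. The second row is its derivative in $t$, and
\[
\varphi''+\varphi=q(\varphi-1),\qquad\psi''+\psi=q\psi,\qquad\varphi(0)=\psi'(0)=1,\quad\varphi'(0)=\psi(0)=0.
\]
The determinant is $D=\varphi\psi'-\psi\varphi'$. It satisfies $D(0)=1$ and $D'=q\psi$. Hence
\[
D(\rho)=\psi'(\rho)+\int_0^\rho\psi(r)dr.
\]

Let $\lambda$ be so large that $q>2$ on $[\pi/4,7\pi/8]$. As long as $\psi>0$, the function $z=\psi'/\psi$ solves $z'=q-1-z^2$. By comparison, $z\ge\cot\rho$ on $(0,\pi/4]$, then $z\ge1$ on $[\pi/4,7\pi/8]$, and then $\arctan z\ge\pi/8$ up to $\pi$. So $\psi$ is positive and increasing on $(0,\pi]$. By Sturm's comparison theorem, its first positive zero $\rho_0$ tends to $\pi$ as $\lambda\to\infty$. On $[\pi,\rho_0]$ the function $\psi$ is concave. Thus $\max_{[0,\rho_0]}\psi\le(\rho_0-\pi)|\psi'(\rho_0)|$, and
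\[
D(\rho_0)\le|\psi'(\rho_0)|\big(\rho_0(\rho_0-\pi)-1\big)<0
\]
for large $\lambda$. So there is a conjugate time.

Since $q\to0$ at infinity, $\psi$ has infinitely many positive zeros for every $\lambda\in\R$. They are simple, so the $i$th one is analytic in $\lambda$. A multiple zero of $D$ must be a zero of $\psi$ or a multiple of $\pi$. The values of $D$ at the $i$th zero of $\psi$, at $i\pi$ and at $T$ are analytic in $\lambda$ and equal $1$ for $\lambda=0$. Hence (H2) holds outside a countable set of $\lambda$.

By \eqref{norm}, $\ell_j^\top e_2\ne0$, so each critical noise is a nonzero multiple of $L_0$. The assertions follow from Proposition \ref{classical} and Theorem \ref{main}.
\end{proof}

For example, let $L_0$ be a pure jump process with L\'evy measure $z^{-1-\alpha}1_{(0,1)}(z)dz$, where $0<\alpha<2$. For the gains in the theorem, limit equilibria exist exactly when $\alpha<1$.

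\subsection{Two discount rates}

Discounting alone can also create conjugate times. Take $dx=y\,ds$ and $dy=u\,ds+dL_0$, with $R=1$, $G(t)=\mathrm{diag}(e^{-(T-t)},1)$ and all other weights zero. After the reduction of Remark \ref{reduce}, $B(t)=(T-t,1)^\top$. With $\rho=T-t$, formula \eqref{Y} gives
\[
\det Y=(1+\rho)\Big(1+\int_0^\rho s^2e^{-s}ds\Big)-\frac{\rho^2}2\int_0^\rho se^{-s}ds,
\]
which tends to $-\infty$ as $\rho\to\infty$. So for large $T$ there is a conjugate time, and the same holds for all nearby coefficients. By Proposition \ref{generic}, an open and dense subset of these satisfies (H2), and there Theorem \ref{main} decides whether limit equilibria exist.

\bigskip
\noindent{\Large Conclusion and future work.} \textit{For additive noise and generic coefficients, the games between successive selves have limits beyond the blow-up of the Riccati system exactly when the critical noises have finite variation. The limits are explicit, and the infinitesimal definition misses them whenever a critical noise is nonzero. We have not treated noise that depends on the state or on the control, where the linear equation \eqref{Y} is no longer available. We also leave open existence at multiple zeros of $\det Y$, and whether a value $\kappa_j\neq0$ can be attained when $a_j=0$.}

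\section{Appendix: Additional proofs}

\textbf{A.1. Proof of Lemma \ref{est}.} For $t\in[t_i,t_{i+1})$ we have $R_i/\Delta_i=R(t,t)+O(\Delta_i)$. The quotient $\beta_i(s)/\Delta_i$ is bounded, and equals $B(t)+O(\Delta_i)$ for $s\ge t_{i+1}$. Comparing \eqref{K} and \eqref{KPi} and using (H1), we obtain
\begin{gather}
|\K^\Pi x(t)|\le C\sup_{s\ge\fl t}|x(s)|,\qquad|\K x(t)|\le C\sup_{s\ge t}|x(s)|,\qquad\|\K x\|_{\rm Lip}\le C\|x\|_{\rm Lip},\label{a1}\\
|\K^\Pi x(t)-\K x(t)|\le C\Delta(t)\|x\|_{\rm Lip},\qquad|f^\Pi(t)-f(t)|\le C\Delta(t).\label{a2}
\end{gather}
In the norm $\sup_te^{-\gamma(T-t)}|x(t)|$, the operators $x\mapsto\int_\cdot^TB\K x\,ds$ and $x\mapsto\int_\cdot^TB\K^\Pi x\,ds$ have norm at most $Ce^{\gamma|\Pi|}/\gamma$. This is at most $1/2$ if we choose first $\gamma$ large and then $|\Pi|$ small. The same holds on the subintervals in the statement. So the solutions exist, are unique, and have Lipschitz norms bounded independently of $\Pi$. By \eqref{a1}, $U$ and $\bar u$ are Lipschitz.

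Next,
\[
Y^\Pi-Y=-\int_\cdot^TB\K^\Pi(Y^\Pi-Y)ds-\int_\cdot^TB(\K^\Pi-\K)Y\,ds.
\]
By \eqref{a2}, the last term is bounded by $C\int_0^T\Delta(s)ds=C\sum_i\Delta_i^2$. The contraction property gives the bound for $Y^\Pi-Y$. Moreover $U^\Pi(t)=\K Y^\Pi(t)+O(\Delta(t))$, where $\K Y^\Pi$ is Lipschitz uniformly in $\Pi$ and is within $C|\Pi|$ of $U$. This proves the remaining bounds for $U^\Pi$. The proof for $\bar x^\Pi$ and $\bar u^\Pi$ is the same.\hfill$\square$

\medskip
\noindent\textbf{A.2. Proof of Proposition \ref{generic}.} By \eqref{Y} and Gronwall's lemma, $Y\in C^1$ depends continuously on the coefficients in the uniform norm. So (H2) is an open condition.

For the other assertions, we replace $\mu_1$ by $\mu_1+\varepsilon\mu$, where $\mu$ is a matrix polynomial. The derivative $\dot Y$ at $\varepsilon=0$ solves
\begin{equation}\label{lin}
\dot Y(t)=\int_t^T\Sigma\,(\mathcal L\dot Y+g)\,ds,\qquad\mathcal L\dot Y(s)=\mu_1(s)\dot Y(s)+\int_s^T\hat Q(s,r)\dot Y(r)dr,
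\end{equation}
with $g=\mu Y$. Suppose that $\T$ is finite. Then the functions $\mu Y$ are dense in $L^1(0,T;\R^{n\times n})$: a bounded $\phi$ annihilating them satisfies $\phi Y^\top=0$ a.e., so $\phi=0$. The solution of \eqref{lin} depends continuously, in the uniform norm, on $g\in L^1$. For $g_0\in L^1$, the choice $g=g_0-\mathcal L\int_\cdot^T\Sigma g_0\,ds$ has the solution $\int_\cdot^T\Sigma g_0\,ds$. Therefore
\begin{equation}\label{dense}
\text{every function $\int_\cdot^T\Sigma g_0\,ds$ with $g_0\in L^1$ is a uniform limit of derivatives $\dot Y$.}
\end{equation}

\emph{Density.} We may assume that the coefficients are polynomials. Adding small monomials of distinct high degrees, we may also assume that the rows of $B$ are linearly independent as functions. Then $\int_t^T\Sigma\,ds>0$ for all $t<T$. The Picard iteration for \eqref{Y} converges on a convex complex neighbourhood of $[0,T]$. So $Y$ is analytic, and $\T$ is finite because $Y(T)=I$.

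By \eqref{dense} with constant $g_0$, the linear map $\mu\mapsto\dot Y(\tau)$ has dense range for each $\tau\in\T$, hence is onto $\R^{n\times n}$. Choose finitely many polynomials that suffice for all $\tau\in\T$, and add to $\mu_1$ their linear combination with coefficient vector $\lambda$. For small $\lambda$, the derivative $\partial_\lambda Y(t;\lambda)$ is onto whenever $\det Y(t;\lambda)=0$.

The matrices of corank $l\ge1$ form a manifold of codimension $l^2$. By the parametric transversality theorem \cite[Chapter 2]{GP}, for almost every small $\lambda$ the curve $Y(\cdot;\lambda)$ is transversal to all these manifolds, and $Y(0;\lambda)$ lies in none of them. The curve then meets only the manifold of corank one, on which the gradient of the determinant does not vanish, and it crosses that manifold transversally. This is (H2).

\emph{Regular families.} Assume (H2). The derivative of $\tau_j$ in the direction $\mu$ is $-\ell_j^\top\dot Y(\tau_j)v_j$. The functionals
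\[
g_0\longmapsto\ell_j^\top\Big(\int_{\tau_j}^T\Sigma g_0\,ds\Big)v_j,\qquad1\le j\le k,
\]
are linearly independent. Indeed, their kernels $1_{\{s>\tau_j\}}\Sigma(s)\ell_jv_j^\top$ jump at distinct points, because $B(\tau_j)^\top\ell_j\ne0$ by \eqref{norm}. By \eqref{dense}, there are $k$ polynomials in whose directions the derivatives of $(\tau_1,\dots,\tau_k)$ form a basis of $\R^k$. Adding their small linear combinations to $\mu_1$ gives a regular family.\hfill$\square$

\end{document}
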